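# Autoregressive Decoding on a Single Trajectory: A Sharp Cubic Law for the Second-Moment Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2026) showed that the cumulative prediction error $M_t$ of an autoregressive model is a martingale. They also showed that $\|M_t\|^2$ has the same expectation as its quadratic variation and as the observable sum $\sum_{i\le t}(1-p(y_i\mid y_{<i}))$. We determine how closely these identities can hold on individual trajectories.

For a vocabulary of $k$ tokens and $S=\mathbb E\|M_\tau\|^2$, the smallest mean-square gap over all models is
$$(4+o(1))\,\frac{S^2}{k^3-k}\qquad\text{as }S/k^3\to\infty .$$
The constant is sharp for every $k\ge2$. With the predictable quadratic variation, the identity can hold on every trajectory for each $S<(k^3-k)/12$, and for no $S>(k^3-k)/12$. The smallest possible iterated-logarithm constant is $12/(k^3-k)$, so no model satisfies the identity as a strong law.

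The mean-square lower bound uses a potential built from distances to dilated permutohedra. It is matched by a model that tosses a fair coin between the two tokens whose cumulative errors are closest.

## 1 Introduction

An autoregressive model draws each token from a probability vector determined by the preceding text. Subtracting this vector from the indicator of the drawn token and summing over time gives a martingale $M_t$. Zhu et al. (2026) express $\mathbb E\|M_t\|^2$ as the expectation of three different sums, and they confirm the identity by averaging over generations.

Detection and uncertainty quantification, the applications they propose, often involve only one generation. This raises a question: how far can the expectation be removed from these identities, even for the most favorable model?

The martingale property alone imposes no limit. A planar walk whose unit steps are orthogonal to its current position has $\|X_t\|^2=t$ forever. At the other extreme, independent tokens from a vocabulary of size $k$ leave a relative error of order at least $k^{-1/2}$ in the long run.

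In this work we show that the optimal relative error for decoding is asymptotically $2/\sqrt{k^3-k}$. All our results are governed by one number,
$$K=\frac{k^3-k}{12}.$$

Our contributions are the following.

- **Optimal mean-square gap.** We prove a lower bound for every model and every bounded stopping time, and give an explicit model with the same leading term $S^2/(3K)$.
- **Horizon of exact identities.** The identity with the predictable quadratic variation can hold pathwise up to the threshold $K$. For the identity with realized probabilities, the threshold lies between $K/4$ and $9K/4$.
- **Optimal almost-sure behavior.** The least iterated-logarithm constant of a decoding martingale is exactly $1/K$.
- **A sharp inequality beyond decoding.** The same potential gives the best constant in a fourth-moment inequality for continuous martingales with zero sum and nonpositively correlated coordinates.

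## 2 Related Work

**Fluctuations of Decoding and Vector Martingales.** The martingale and its expectation identities are due to Zhu et al. (2026). Concentration inequalities for vector martingales bound its size from above (Pinelis 1994; Whitehouse, Wu, and Ramdas 2023; Janz 2026; Juškevičius and Šileikis 2026). That literature concerns the largest possible fluctuations, while we seek the smallest. We know of no earlier lower bound on the gap that covers all autoregressive models.

**Squared Norm versus Quadratic Variation.** For real continuous martingales, Carlen and Krée (1991) proved two-sided $L^p$ estimates for iterated integrals, including $X^2-\langle X\rangle$. The lower estimate fails in dimension two because of tangential motion, the continuous version of the planar walk above (Fernholz, Karatzas, and Ruf 2018; Larsson and Ruf 2021; Cox and Robinson 2021). We show that the covariance structure of categorical sampling restores an $L^2$ lower estimate, and we find its best constant in every dimension. The proof follows the special-function method of Burkholder (1984). Projections onto permutohedra are familiar from differentiable sorting (Blondel et al. 2020), but their use as a martingale potential appears to be new.

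**Chip-Firing and Mass Splitting.** Cubic time scales occur in chip-firing on a line (Anderson et al. 1989), in the overhang problem (Paterson et al. 2009), and in cup games (Kuszmaul and Narayanan 2022). We borrow two ideas from this work:

- The half-integer argument behind the bound $K/4$ in Theorem 4 is the one used by Kuszmaul and Narayanan.
- The potential $\sum_{a<b}|x_a-x_b|$ in Theorem 5 appears in both of the last two papers.

The model attaining the threshold $K$ resembles the divisible sandpile (Levine and Peres 2009), acting on the gaps between coordinates. Our lower bounds must handle arbitrary predictive vectors and charge each one its variance.

## 3 Preliminaries

**Definition 1 (Model).** A model on $k\ge2$ tokens is a process $y_t\in\{1,\dots,k\}$ adapted to a filtration $(\mathcal F_t)$. Its predictive vector $g_t$ is the conditional law of $y_t$ given $\mathcal F_{t-1}$.

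The lower bounds hold for any filtration, so they also apply when tokens are merged into $k$ classes. In every construction, $g_t$ is a function of $y_{<t}$. Zero probabilities are allowed, as in truncated sampling. We allow any bounded stopping time and reserve no end-of-sequence token.

**Definition 2 (Permutohedron).** Let $\rho_j=(k+1)/2-j$ for $1\le j\le k$. The permutohedron $P$ is the convex hull of all coordinate permutations of $\rho$.

Every vertex of $P$ has coordinate sum zero and squared Euclidean norm $K$. Any two coordinates of a vertex differ by at least $1$.

We use two classical results.

**Theorem 1 (Stout 1970; Freedman 1973, 1975).**

1. Let $N_t$ be a real martingale with uniformly bounded increments and predictable quadratic variation $W_t$. Almost surely on $\{W_\infty=\infty\}$,
$$\limsup_{t\to\infty} \frac{N_t}{\sqrt{2W_t\log\log W_t}}=1 .$$
2. Let $\zeta_t$ be adapted, nonnegative and uniformly bounded. Almost surely, $\sum_t\zeta_t$ diverges if and only if $\sum_t\mathbb E[\zeta_t\mid\mathcal F_{t-1}]$ diverges. In that case the ratio of their partial sums tends to $1$.

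## 4 Theoretical Analysis

We first give the lower bound and a matching model. We then treat exact identities, almost-sure behavior, and continuous time. Proofs are in Appendix A.

### 4.1 Notations

Let $u_1,\dots,u_k$ be the standard basis of $\mathbb R^k$.

**Prediction errors.** Set $e_t=u_{y_t}-g_t$ and $M_t=\sum_{i\le t}e_i$. The coordinates of $M_t$ sum to zero.

**The three sums.** Set
$$Q_t=\sum_{i\le t}(1-\|g_i\|^2),\qquad R_t=\sum_{i\le t}(1-g_{i,y_i}),\qquad V_t=\sum_{i\le t}\|e_i\|^2 .$$
Theorems 3–7 of Zhu et al. state that each sum has the same expectation as $\|M\|^2$ at bounded stopping times. Here $Q$ is the predictable quadratic variation, and $R$ uses only realized probabilities.

Expanding $\|e_i\|^2$ gives $R=(Q+V)/2$. All three sums therefore belong to the family
$$A^\theta=\theta Q+(1-\theta)V,\qquad 0\le\theta\le1 .$$

**The gap.** Set $D^\theta_t=\|M_t\|^2-A^\theta_t$ and
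$$\mathcal E_\theta(S)=\inf\bigl\{\mathbb E(D^\theta_\tau)^2:\ \mathbb E\|M_\tau\|^2\ge S\bigr\}.$$
The infimum is over all models on $k$ tokens and all bounded stopping times. Restricting to fixed lengths gives the same infimum, because a model can emit deterministic tokens after stopping.

### 4.2 A Lower Bound for Every Model

**Theorem 2.** Take any model, any bounded stopping time $\tau$, and any $\theta\in[0,1]$. With $S=\mathbb E\|M_\tau\|^2$,
$$\mathbb E(D_\tau^\theta)^2\ \ge\ \frac1{3K}\,\mathbb E\Bigl(\|M_\tau\|-(2-\theta)\sqrt K\Bigr)_+^4\ \ge\ \frac1{3K}\Bigl(\sqrt S-(2-\theta)\sqrt K\Bigr)_+^4 .$$

The idea of the proof is as follows. A model keeps the gap small by randomizing among tokens with nearly equal cumulative errors. However, moving mass between coordinates that stay within $h$ of each other does not change the distance from $M_t$ to $hP$. To move away from $hP$, the model must randomize between coordinates roughly $h$ or more apart, which adds variance to $D^\theta$. Integrating this cost over all scales $h$ gives the bound.

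### 4.3 A Matching Model

**Definition 3 (Closest-Pair Model).** At time $t$, choose tokens $a\ne b$ minimizing $|M_{t-1,a}-M_{t-1,b}|$. Keep the previous pair if it is still a minimizer, and otherwise break ties lexicographically. Set $g_t=(u_a+u_b)/2$.

In this model $Q_t=R_t=V_t=t/2$, so the gap $D_t$ does not depend on $\theta$.

**Theorem 3.** The closest-pair model has the following properties.

1. For every $S>0$ there is a bounded stopping time $\tau$ with $\mathbb E\|M_\tau\|^2>S$ and
$$\mathbb E D_\tau^2\le\frac1{3K}\bigl(\sqrt S+2\sqrt K\bigr)^4 .$$
2. At every fixed length $T$, $\operatorname{Var}\|M_T\|^2\le T^2/(4K)$. If $k\to\infty$ and $T/k^3\to\infty$, then
$$\operatorname{Var}\|M_T\|^2=(1+o(1))\,T^2/k^3 .$$

Theorems 2 and 3 together give, for all $k\ge2$, $S>0$ and $\theta\in[0,1]$,
$$\boxed{\ \Bigl|\bigl(3K\,\mathcal E_\theta(S)\bigr)^{1/4}-\sqrt S\Bigr|\le2\sqrt K\ }\tag{1}$$
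In particular, for $S\ge k^3$ and with an absolute implied constant,
$$\mathcal E_\theta(S)=\Bigl(4+O\bigl(\sqrt{k^3/S}\bigr)\Bigr)\frac{S^2}{k^3-k}.$$

Equation (1) remains true if all probabilities must be positive. On a bounded horizon the moments depend continuously on the predictive vectors, so the construction can be mixed with an arbitrarily small uniform component.

Dependence on context is essential for the cubic rate. Suppose the $g_t$ are nonrandom, and let $\Gamma_t=\operatorname{Cov}(e_t)$. Then $\operatorname{tr}\Gamma_t\le1$, and $\sum_{t\le T}\Gamma_t$ has trace $S$ and rank at most $k-1$. Lemma 1 in the appendix gives
$$\mathbb E(D_T^\theta)^2\ge4\sum_{s<t\le T}\operatorname{tr}(\Gamma_s\Gamma_t)=2\Bigl\|\sum_t\Gamma_t\Bigr\|_F^2-2\sum_t\|\Gamma_t\|_F^2\ge\frac{2S^2}{k-1}-2S .\tag{2}$$

### 4.4 How Long the Identity Can Hold Exactly

**Definition 4 (Exact Horizon).** Let $H_\theta$ be the supremum of $\mathbb E\|M_\tau\|^2$ over models and bounded stopping times with $\|M_\tau\|^2=A_\tau^\theta$ almost surely.

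**Theorem 4.** We have $H_1=K$, and $K/4\le H_\theta\le(2-\theta)^2K$ for all $\theta\in[0,1]$. Moreover, every trajectory of the closest-pair model satisfies
$$\|M_t\|^2=Q_t=R_t=V_t=t/2\qquad\text{for all }t\le\lceil K/2\rceil .$$

Thus one model can satisfy all three identities without expectations for about $k^3/24$ steps, while producing a fresh random bit at every step.

### 4.5 Almost-Sure Behavior

A mean-square lower bound could be caused by rare trajectories. The next result shows that the obstruction occurs on almost every trajectory with unbounded variation.

**Theorem 5.** For every model and every $\theta\in[0,1]$, almost surely on $\{A^\theta_\infty=\infty\}$,
$$\limsup_{t\to\infty}\frac{\|M_t\|^2}{A_t^\theta\log\log A_t^\theta}\ \ge\ \frac1K=\frac{12}{k^3-k}.$$
The closest-pair model attains equality almost surely.

In particular, under every model, the event that $R_t\to\infty$ and $\|M_t\|^2/R_t$ stays bounded has probability zero.

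### 4.6 A Sharp Inequality in Continuous Time

The shift $(2-\theta)\sqrt K$ in Theorem 2 comes from the size of the jumps. It disappears for continuous paths.

**Theorem 6.** Let $X$ be a bounded continuous martingale in $\mathbb R^k$ with $X_0=0$ and $\sum_aX_a=0$. Suppose that the covariation $\langle X_a,X_b\rangle$ is nonincreasing whenever $a\ne b$. Then, for every $t$,
$$\mathbb E\|X_t\|^4\le\frac{k^3-k}{4}\ \mathbb E\Bigl(\|X_t\|^2-\sum_a\langle X_a\rangle_t\Bigr)^2 .$$
The constant is best possible for every $k\ge2$.

For $k=2$ this is an equality, by Itô's formula. For $k\ge3$, tangential motion shows that no finite constant works without the sign condition.

## 5 Numerical Illustration

The table evaluates our formulas and involves no simulation. Its last two columns give the relative root-mean-square gap as $S\to\infty$.

| Vocabulary size $k$ | Exact horizon $K$ | Optimum over all models | Lower bound (2) for independent tokens |
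|---|---|---|---|
| 2 | 0.5 | 0.82 | 1.41 |
| 10 | 82.5 | 0.064 | 0.47 |
| 256 | 1,398,080 | $4.9\times10^{-4}$ | 0.089 |
| 128,256 | $1.76\times10^{14}$ | $4.4\times10^{-8}$ | 0.0039 |

At practical lengths, Theorem 2 is informative for small alphabets and for coarse token classes. For a full LLM vocabulary, the relevant result is the construction in Theorem 4.

To see its consequence, compare the closest-pair model with a fair coin on two fixed tokens. Both report the realized probabilities $\frac12,\frac12,\dots$. For $T\le K/2$, the variance of $\|M_T\|^2$ is $0$ for the first model and $T(T-1)/2$ for the second. Realized probabilities therefore do not reveal whether the identity is accurate on a single generation.

## 6 Conclusion and Discussion

We determined how far the second-moment identities of autoregressive decoding can be strengthened toward single trajectories. The number $K=(k^3-k)/12$ gives the exact horizon for the predictable quadratic variation, the optimal asymptotic mean-square gap, and the least iterated-logarithm constant.

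The extremal models are designed for this purpose, and we make no claim that trained models approach them. For the realized-probability identity, the mean-square and iterated-logarithm constants are sharp, but we have located the exact horizon only within a factor of nine.

## A Proof

We use two elementary facts. First, if $Y\sim g$ and $z_1,\dots,z_k$ are scalars or vectors, then
$$\mathbb E\|z_Y-\mathbb Ez_Y\|^2=\sum_{a<b}g_ag_b\|z_a-z_b\|^2 .\tag{3}$$

Second, let $\delta(x)=\min_{a\ne b}|x_a-x_b|$. If $\sum_ax_a=0$, then sorting the coordinates gives
$$\|x\|^2=\frac1k\sum_{a<b}(x_a-x_b)^2\ge\frac{\delta(x)^2}{k}\sum_{i<j}(j-i)^2=K\delta(x)^2 .\tag{4}$$

### A.1 Three Lemmas

**Lemma 1.** Let $z_t=M_{t-1}-\theta g_t$. Then $D^\theta_t-D^\theta_{t-1}=2\,z_t\cdot e_t$. Hence $D^\theta$ is a martingale, and for every bounded stopping time $\tau$,
$$\mathbb E(D^\theta_\tau)^2=4\,\mathbb E\sum_{t\le\tau}\sum_{a<b}g_{t,a}g_{t,b}(z_{t,a}-z_{t,b})^2 .$$

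*Proof.* Since $\|g_t+e_t\|^2=1$, we have $\|e_t\|^2-(1-\|g_t\|^2)=-2g_t\cdot e_t$. Therefore
$$D^\theta_t-D^\theta_{t-1}=2M_{t-1}\cdot e_t+\theta\bigl(\|e_t\|^2-1+\|g_t\|^2\bigr)=2z_t\cdot e_t .$$
The vector $z_t$ is predictable. Orthogonality of martingale increments and (3) complete the proof. ∎

For $h>0$, let $\pi_h$ be the Euclidean projection onto $hP$. Define
$$r_h(x)=x-\pi_h(x),\qquad F_h(x)=\|r_h(x)\|^2 .$$
As the squared distance to a closed convex set, $F_h$ is continuously differentiable with gradient $2r_h$. Using $\pi_h(x)$ as a candidate for the nearest point to $x+v$ gives
$$F_h(x+v)\le F_h(x)+2r_h(x)\cdot v+\|v\|^2 .\tag{5}$$

**Lemma 2.** If $|x_a-x_b|\le h$, then $r_h(x)_a=r_h(x)_b$.

*Proof.* Write $r=r_h(x)$ and $p=\pi_h(x)$. The point $p$ maximizes $v\mapsto r\cdot v$ over $hP$, so it is a convex combination of maximizing vertices.

Suppose that $r_a>r_b$. Every maximizing vertex $v$ has $v_a>v_b$, since otherwise exchanging these two coordinates would increase $r\cdot v$. Hence $v_a-v_b\ge h$ for all such vertices, and so $p_a-p_b\ge h$. It follows that
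$$x_a-x_b=(p_a-p_b)+(r_a-r_b)>h,$$
a contradiction. The case $r_b>r_a$ is symmetric. ∎

**Lemma 3.** Let $h\ge1$, $m\in\mathbb R^k$ and $Y\sim g$. Then
$$\mathbb EF_h(m+u_Y)-F_h(m+g)\le2\sum_{a<b}g_ag_b\,\mathbb I\{|m_a-m_b|>h-1\}.$$

*Proof.* Form a graph on the tokens by joining $a$ and $b$ when $|m_a-m_b|\le h-1$. Every probability vector $q$ satisfies $|q_a-q_b|\le1$. By Lemma 2, the coordinates of $\nabla F_h(m+q)$ are therefore equal within each connected component.

Choose a representative of each component. Let $L$ be the linear map sending $u_a$ to the basis vector of the representative of $a$.

For a probability vector $q$, the segment from $q$ to $Lq$ consists of probability vectors, and $Lq-q$ sums to zero on each component. The derivative of $F_h(m+\cdot)$ along this segment vanishes. Thus $F_h(m+q)=F_h(m+Lq)$.

Apply (5) at the point $m+Lg$, and then (3):
$$\mathbb EF_h(m+u_Y)-F_h(m+g)\le\mathbb E\|Lu_Y-Lg\|^2=\sum_{a<b}g_ag_b\|Lu_a-Lu_b\|^2 .$$
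The last squared norm is $0$ within a component and $2$ across components. Tokens in different components satisfy $|m_a-m_b|>h-1$. ∎

### A.2 Proof of Theorem 2 (Lower Bound)

For $c\ge0$ and $x$ with coordinate sum zero, define
$$U_c(x)=4\int_c^\infty(h-c)F_h(x)\,dh .$$
If $h\ge\max_{a,b}|x_a-x_b|$, then $r_h(x)$ has equal coordinates by Lemma 2. These coordinates sum to zero, so $F_h(x)=0$. Hence $U_c$ is finite, and $U_c(0)=0$.

**The potential dominates a fourth power.** The set $hP$ lies in the ball of radius $h\sqrt K$ about the origin. With $\ell=\|x\|/\sqrt K$, it follows that
$$U_c(x)\ge4K\int_c^\infty(h-c)(\ell-h)_+^2\,dh=\frac K3(\ell-c)_+^4=\frac{(\|x\|-c\sqrt K)_+^4}{3K}.\tag{6}$$

**Its drift is at most the variance of the gap.** Take $c=2-\theta\ge1$ and condition on $\mathcal F_{t-1}$. Write $g=g_t$, $z=z_t$ and $m=M_{t-1}-g$. Then $M_{t-1}=m+g$ and $M_t=m+u_{y_t}$. Lemma 3 gives
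$$
\begin{aligned}
\mathbb E[U_c(M_t)\mid\mathcal F_{t-1}]-U_c(M_{t-1})
&\le8\sum_{a<b}g_ag_b\int_c^\infty(h-c)\,\mathbb I\{h<|m_a-m_b|+1\}\,dh\\
&=4\sum_{a<b}g_ag_b\bigl(|m_a-m_b|-(1-\theta)\bigr)_+^2\\
&\le4\sum_{a<b}g_ag_b(z_a-z_b)^2 .
\end{aligned}
$$
The last step uses $z=m+(1-\theta)g$ and $|g_a-g_b|\le1$.

Multiply by the predictable indicator $\mathbb I\{\tau\ge t\}$, take expectations, and sum over $t$. By Lemma 1,
$$\mathbb EU_c(M_\tau)\le\mathbb E(D_\tau^\theta)^2 .$$
Together with (6), this proves the first inequality.

For $\alpha>0$, the function $s\mapsto(\sqrt s-\alpha)_+^2$ is nonnegative and has the nondecreasing derivative $(1-\alpha/\sqrt s)_+$. Its square is therefore convex, and Jensen's inequality gives the second inequality. ∎

### A.3 Proof of Theorem 3 (Closest-Pair Model)

Write $Z_t=\|M_t\|^2$, $\delta_t=\delta(M_t)$ and $C_t=\sum_{i=0}^{t-1}\delta_i^2$. Each increment of $M$ is $\pm(u_a-u_b)/2$ with a fair sign. Hence
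$$Z_{t+1}=Z_t+\tfrac12\pm\delta_t,\qquad \delta_t^2\le Z_t/K,\tag{7}$$
where the inequality is (4). Thus $\mathbb ED_\tau^2=\mathbb EC_\tau$ for bounded $\tau$.

**Rounds.** We divide time at stopping times $0=\sigma_0<\sigma_1<\cdots$. Let $\{a,b\}$ be the pair used for step $\sigma_j+1$. Put
$$\delta=\delta_{\sigma_j},\qquad s=Z_{\sigma_j},\qquad \xi_t=M_{t,a}-M_{t,b}.$$
The round ends at the first later time $\sigma_{j+1}$ with $|\xi_t|>\delta$.

The model uses this pair throughout the round. Indeed, the midpoint of the two coordinates is fixed, so while $|\xi_t|\le\delta$ they remain in the interval they spanned at time $\sigma_j$. Every other coordinate is at distance at least $\delta$ from that interval. The pair therefore remains a minimizer and is kept.

Within the round, $\xi$ is a simple random walk started at $\pm\delta$, and
$$Z_t=s+(\xi_t^2-\delta^2)/2 .\tag{8}$$
All coordinates lie in $\frac12\mathbb Z$, so $2\delta$ is an integer and the walk exits at exactly $\pm(\delta+1)$. The squared norm at the end of the round is therefore
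$$s'=s+\delta+\tfrac12\le(\sqrt s+\sqrt K)^2 .\tag{9}$$
The inequality uses $\delta\le\sqrt{s/K}$ and $K\ge\frac12$.

**Cost of a round.** The conditional mean increment of $\xi^4$ is $6\xi^2+1$, and the round has finite expected length. Optional stopping gives
$$\mathbb E[C_{\sigma_{j+1}}-C_{\sigma_j}\mid\mathcal F_{\sigma_j}]\le\frac{(\delta+1)^4-\delta^4}{6}.$$

Let $G(w)=(\sqrt w+\sqrt K)^4/(3K)$. For $w>s$,
$$G'(w)\ge\tfrac23\bigl(\sqrt{w/K}+1\bigr)^2\ge\tfrac23(\delta+1)^2 .$$
Consequently,
$$\frac{(\delta+1)^4-\delta^4}{6}\le\frac23(\delta+1)^2\Bigl(\delta+\frac12\Bigr)\le G(s')-G(s).\tag{10}$$
Summing over rounds shows that, for every bounded stopping time $J$ of the filtration $(\mathcal F_{\sigma_j})_j$,
$$\mathbb EC_{\sigma_J}\le\mathbb EG(Z_{\sigma_J}).\tag{11}$$

**Part 1.** Let $J$ be the first index with $Z_{\sigma_J}>S$. By (9), $J\le2S+1$ and $\sqrt{Z_{\sigma_J}}\le\sqrt S+\sqrt K$. For $\tau=\sigma_J\wedge n$, equation (11) gives
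$$\mathbb ED_\tau^2\le\frac{(\sqrt S+2\sqrt K)^4}{3K}.$$
By (8), $Z$ is uniformly bounded up to time $\sigma_J$. Bounded convergence then gives $\mathbb EZ_\tau>S$ for large $n$.

**Part 2.** Since $\mathbb EZ_t=t/2$, equation (7) gives
$$v:=\operatorname{Var}Z_T=\mathbb EC_T\le\sum_{t<T}\frac{t}{2K}\le\frac{T^2}{4K}.$$

For the asymptotic statement, let $k\ge3$ and $\beta=(1-1/(2K))^{-1/2}$. Let $J\le T$ be the first index with $\sigma_J\ge T$. Equations (8) and (4) give $Z_T\ge\beta^{-2}Z_{\sigma_{J-1}}$. By (9),
$$\sqrt{Z_{\sigma_J}}\le\beta\sqrt{Z_T}+\sqrt K .$$
We now use (11), Minkowski's inequality, and $\mathbb EZ_T^2=T^2/4+v$:
$$(3Kv)^{1/4}\le\beta\,(T^2/4+v)^{1/4}+2\sqrt K\le\beta\sqrt{T/2}+\beta v^{1/4}+2\sqrt K .$$
When $K\to\infty$ and $T/K\to\infty$, this yields
$$v\le(1+o(1))\frac{T^2}{12K}=(1+o(1))\frac{T^2}{k^3}.$$
Theorem 2 with $S=T/2$ gives the matching lower bound. ∎

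### A.4 Proof of Theorem 4 (Exact Horizon)

If $D_\tau^\theta=0$ almost surely, Theorem 2 forces $S\le(2-\theta)^2K$. This proves the upper bounds.

In the closest-pair model, $\delta_t\in\frac12\mathbb Z$. If $Z_t=t/2<K/4$, then (4) gives $\delta_t<\frac12$, so $\delta_t=0$. Equation (7) then gives $Z_{t+1}=(t+1)/2$. By induction, $Z_t=t/2$ for all $t\le\lceil K/2\rceil$. In particular, $H_\theta\ge K/4$.

It remains to prove $H_1\ge K$. We define a second model. At time $t$, put $\delta=\delta(M_{t-1})$.

- If $\delta<1$, choose $a\ne b$ with $M_{t-1,a}-M_{t-1,b}=\delta$. Set $g_{t,a}=(1+\delta)/2$ and $g_{t,b}=(1-\delta)/2$.
- If $\delta\ge1$, emit a fixed token with probability one.

In both cases $M_{t-1}-g_t$ is constant on the support of $g_t$. Lemma 1 shows that $\|M_t\|^2=Q_t$ for all $t$, on every trajectory. By (4),
$$Q_t-Q_{t-1}=\tfrac12(1-\delta^2)_+\ge\tfrac12\bigl(1-Q_{t-1}/K\bigr).$$
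Since $0\le1-1/(2K)<1$, induction gives
$$K-Q_t\le K\Bigl(1-\frac1{2K}\Bigr)^t .$$
Letting $t\to\infty$ proves $H_1\ge K$. ∎

### A.5 Proof of Theorem 5 (Iterated Logarithm)

**Lower bound.** The increments of $A^\theta$ lie in $[0,2]$, and their conditional means are the increments of $Q$. By Theorem 1(2), it suffices to treat $A^\theta=Q$.

Let
$$\Phi(x)=\max_{v\in P}v\cdot x=\frac12\sum_{a<b}|x_a-x_b| .$$
Let $v_t$ be the lexicographically first vertex attaining the maximum at $x=M_{t-1}$. Then
$$\Phi(M_t)\ge v_t\cdot M_t=\Phi(M_{t-1})+v_t\cdot e_t .$$
Summing over time gives
$$\sqrt K\,\|M_t\|\ge\Phi(M_t)\ge N_t:=\sum_{i\le t}v_i\cdot e_i .$$

The martingale $N$ has uniformly bounded increments. By (3), its predictable quadratic variation satisfies
$$W_t=\sum_{i\le t}\sum_{a<b}g_{i,a}g_{i,b}(v_{i,a}-v_{i,b})^2\ge\sum_{i\le t}\sum_{a<b}g_{i,a}g_{i,b}=\frac{Q_t}2 .$$
Theorem 1(1) now gives $\limsup_t K\|M_t\|^2/(Q_t\log\log Q_t)\ge1$ almost surely on $\{Q_\infty=\infty\}$.

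**Equality for the closest-pair model.** Fix $n\ge1$ and let $\lambda_t=2K/(t+n)$. Then $\lambda_{t+1}+\lambda_{t+1}^2/(2K)\le\lambda_t$. Equation (7) and $\cosh x\le e^{x^2/2}$ give
$$\mathbb E\bigl[e^{\lambda_{t+1}Z_{t+1}}\mid\mathcal F_t\bigr]\le e^{\lambda_{t+1}/2}\,e^{\lambda_tZ_t}\le\Bigl(\frac{t+n+1}{t+n}\Bigr)^Ke^{\lambda_tZ_t}.$$
Hence
$$\Lambda_t^{(n)}=(1+t/n)^{-K}\exp\Bigl(\frac{2KZ_t}{t+n}\Bigr)$$
is a nonnegative supermartingale starting at $1$.

Fix $\varepsilon>0$. The maximal inequality bounds the probability that $\sup_t\Lambda_t^{(2^j)}>j^{1+\varepsilon}$ by $j^{-1-\varepsilon}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $j$.

For large $t$, choose $j$ with $\varepsilon t/2<2^j\le\varepsilon t$. Then
$$Z_t\le\frac{(1+\varepsilon)t}{2K}\Bigl((1+\varepsilon)\log j+K\log(1+2/\varepsilon)\Bigr).$$
Here $\log j\sim\log\log t$ and $A_t^\theta=t/2$. The limit superior is therefore at most $(1+\varepsilon)^2/K$. Let $\varepsilon\downarrow0$ along a sequence. ∎

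### A.6 Proof of Theorem 6 (Continuous Time)

**The inequality.** Put $q_{ab}=-\langle X_a,X_b\rangle$ for $a<b$. These processes are nondecreasing and integrable. Since the coordinates of $X$ sum to zero, its covariation matrix is
$$\sum_{a<b}q_{ab}\,(u_a-u_b)(u_a-u_b)^{\mathsf T}.$$
The process $D=\|X\|^2-\sum_a\langle X_a\rangle$ equals $2\int X\cdot dX$. Hence
$$\mathbb ED_t^2=4\,\mathbb E\sum_{a<b}\int_0^t(X_a-X_b)^2\,dq_{ab}.\tag{12}$$

The function $F_h(x)-\|x\|^2$ is an infimum of affine functions, so it is concave. Convolve $F_h$ with a smooth probability density supported in $[-\varepsilon/2,\varepsilon/2]^k$. The second derivative of the result along $u_a-u_b$ is at most $4$. By Lemma 2, it vanishes where $|x_a-x_b|<h-\varepsilon$.

Apply Itô's formula and let $\varepsilon\downarrow0$. Dominated convergence gives
$$\mathbb EF_h(X_t)\le2\,\mathbb E\sum_{a<b}\int_0^t\mathbb I\{|X_a-X_b|\ge h\}\,dq_{ab}.$$
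Multiply by $4h$ and integrate over $h>0$. By (12), the result is $\mathbb EU_0(X_t)\le\mathbb ED_t^2$. Equation (6) with $c=0$ gives
$$\mathbb E\|X_t\|^4\le3K\,\mathbb ED_t^2,$$
which is the claimed inequality.

**Sharpness.** Run the rounds of Section A.3 with Brownian motion in place of the random walk. At the start of a round, choose a closest pair $\{a,b\}$, with gap $\delta$. Keep $X_a+X_b$ and all other coordinates fixed. Let $\xi=X_a-X_b$ move as a standard Brownian motion until $|\xi|=\delta+1$. Freeze $X$ after the first round that ends with $\|X\|^2>S$.

This bounded martingale satisfies the hypotheses, and (9) holds unchanged. Conditionally on its start, a round adds
$$\mathbb E\int\xi^2\,dt=\frac{(\delta+1)^4-\delta^4}{6}$$
to the second moment of $D$. Equations (9) and (10) therefore give
$$\mathbb ED_\infty^2\le\frac{(\sqrt S+2\sqrt K)^4}{3K},\qquad\text{while}\qquad\mathbb E\|X_\infty\|^4\ge S^2 .$$
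Letting $t\to\infty$ and then $S\to\infty$ shows that no constant smaller than $3K$ is possible. ∎
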